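\documentclass[oribibl,envcountsame]{llncs}

\usepackage{amsmath,latexsym}

\newcommand{\QSAT}{\mbox{\rm QSAT}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{A Short Proof of the Dichotomy Theorem for Alternation-Bounded
Quantified Boolean Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In 2004, Hemaspaandra carried Schaefer's dichotomy over to the polynomial
hierarchy. For every finite set $\CC$ of Boolean constraints and every
$i\geq 2$, the problem $\QSAT_i(\CC)$, whose instances have $i$ quantifier
blocks and no constants, is in P if $\CC$ is Horn, anti-Horn, affine, or
bijunctive, and is $\Sigma_i^p$-complete otherwise.

This paper gives a short, self-contained proof. We observe that every hard set
of constraints yields a gadget on eight variables that enforces the integer
equation $x+y+z=2f+t$. With this gadget, one reduction proves hardness for all
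hard sets and all $i\geq 2$. The reduction never introduces constants and has
no cases that depend on $\CC$. The proof does not use Schaefer's theorem,
Post's lattice, or the Galois correspondence between relations and clones.

\noindent{\bf Keywords:} Boolean constraints, quantified Boolean formulas,
polynomial hierarchy, dichotomy, polymorphisms
\end{abstract}

\section{Introduction}

Schaefer's theorem~\cite{sch} says that satisfiability for conjunctions of
Boolean constraints from a fixed finite set $\CC$ is in P or NP-complete. With
unrestricted quantification, the problem is in P or
PSPACE-complete~\cite{sch,cks,dal}. Hemaspaandra~\cite{hem} settled the levels
in between. For each $i\geq 2$, the problem $\QSAT_i(\CC)$ with $i$ quantifier
blocks is in P if $\CC$ is Horn, anti-Horn, affine, or bijunctive, and is
$\Sigma_i^p$-complete otherwise. (Definitions are in Section~\ref{s:prel}.)

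The difficult part is to prove hardness when formulas may not contain the
constants 0 and 1. Hemaspaandra first treats formulas with constants, using the
implementation lemmas of Creignou, Khanna, and Sudan~\cite{cks}. She then
removes the constants in five cases, according to whether $\CC$ is 0-valid,
1-valid, or complementive. Later proofs are algebraic. Bauland et
al.~\cite{bau} use Post's lattice~\cite{post} and the Galois correspondence
between relations and clones~\cite{gei} to pass to particular relations, which
they prove hard by a chain of reductions. Chen~\cite{chen} also uses the Galois
correspondence. In place of Post's lattice, he proves that a Boolean clone
either contains one of four specific operations or has only essentially unary
members, of whatever arity.

This paper replaces all of that by one identity. If $\CC$ is in none of the four
tractable classes, then every ternary function $p$ that preserves $\CC$
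satisfies
\[p(100)+p(010)+p(001)=2\,p(000)+p(111).\]
Hence $\CC$ has a gadget that enforces $x+y+z=2f+t$. We encode a circuit by
equations $x+y+z=1$ and replace each equation by the gadget, with the same $f$
and $t$ throughout. We do not try to force $2f+t$ to be 1. If it is 2, the
circuit is evaluated on the complemented input. If it is 0 or 3, all inputs are
equal. Two extra variables in the source formula make these outcomes harmless.

The gain is in both structure and prerequisites. There is a single reduction,
the same for every hard $\CC$, and the only algebra it needs concerns functions
of at most three arguments. The only results we quote without proof are the
completeness of quantified Boolean formulas for the levels of the hierarchy and
the algorithms for unquantified Horn formulas, 2CNF formulas, and linear
equations.

The ingredients have a history. The gadget is the indicator problem of order
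three of Jeavons, Cohen, and Gyssens~\cite{jcg,jea}. The compositions used to
prove the identity come from the classical study of minimal
clones~\cite{post,ros}; see also~\cite{chen,bod}. Our two extra variables have
counterparts in the closest earlier proof, that of Bauland et al.~\cite{bau}:
an outermost variable that accounts for complementation, which also appears
in~\cite{hem}, and an equality between universally quantified variables used as
a guard. The algorithm for the tractable cases is Chen's collapsing
argument~\cite{chen,chen2}. Our contribution is to read the ternary functions
as one linear equation, and to show that this equation alone carries the
hardness proof.

Section~\ref{s:prel} fixes terminology and recalls the standard facts.
Section~\ref{s:result} proves the theorem.

\section{Preliminaries}
\label{s:prel}

\subsection{Constraints}

Our terminology follows~\cite{cks,hem}. The symbol $+$ is integer addition,
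$\oplus$ is addition modulo 2, and $\overline{s}$ is the bitwise complement
of~$s$.

\begin{definition}
\begin{enumerate}
\item A {\em constraint} is a function $C:\{0,1\}^k\to\{0,1\}$ with $k\geq 1$.
An {\em application} of $C$ is an expression $C(z_1,\ldots,z_k)$ in variables
that may repeat. In an application {\em with constants}, a $z_j$ may also be 0
or 1. A set of applications stands for their conjunction.
\item $C$ is {\em Horn}, {\em anti-Horn}, or {\em bijunctive} if it is a
conjunction of clauses that each have, respectively, at most one positive
literal, at most one negative literal, or at most two literals. It is
{\em affine} if it is a conjunction of linear equations modulo 2.
\item A set of constraints has one of these four properties if all its members
do. It is {\em Schaefer} if it has at least one of the four.
\item A formula $\psi$ is {\em 0-valid} if $\psi(0,\ldots,0)=1$, and
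{\em complementive} if $\psi(s)=\psi(\overline{s})$ for all $s$.
\end{enumerate}
\end{definition}

A function $p:\{0,1\}^m\to\{0,1\}$ {\em preserves} $C$ if applying $p$
coordinatewise to any $m$ satisfying assignments of $C$ gives a satisfying
assignment. It preserves a set $\CC$ if it preserves every member. The
functions that preserve $\CC$ include the projections and are closed under
composition. We write $\maj$ for the ternary majority function. The next lemma
is classical (see~\cite{sch,cks,chen}), and we recall its proof.

\begin{lemma}
\label{l:closure}
A constraint is Horn, anti-Horn, bijunctive, or affine if and only if it is
preserved by $x\wedge y$, $x\vee y$, $\maj(x,y,z)$, or $x\oplus y\oplus z$,
respectively.
\end{lemma}

\begin{proof}
Each function preserves the clauses or equations of its type, and hence their
conjunctions. Conversely, write $C$ as a CNF from which no literal can be
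dropped. For each literal of a clause, some satisfying assignment of $C$ then
makes that literal, and no other in the clause, true. Given two positive
literals in a clause, the $\wedge$ of their two assignments falsifies the
clause. The same holds for two negative literals and $\vee$, and for three
literals and $\maj$. Finally, a subset of $\{0,1\}^k$ closed under
$x\oplus y\oplus z$ is empty or a coset of a linear subspace.
\qed
\end{proof}

\subsection{Quantified Constraints and the Polynomial Hierarchy}

An {\em $i$-sentence} is a fully quantified propositional formula
$Q_1X_1\cdots Q_iX_i\,\varphi$, where the $X_j$ are disjoint sets of variables,
the quantifiers alternate, and $Q_i=\exists$. The quantifier-free part
$\varphi$ is its {\em matrix}.

\begin{theorem}[\cite{sto,wra}]
\label{t:ph}
For odd $i\geq 1$, the set of true $i$-sentences is $\Sigma_i^p$-complete. For
even $i\geq 2$, the set of false $i$-sentences is $\Sigma_i^p$-complete. In
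both cases, completeness is under polynomial-time many-one reductions.
\end{theorem}

\begin{definition}[\cite{hem}]
Let $\CC$ be a finite set of constraints. An instance of $\QSAT_i(\CC)$ is an
$i$-sentence whose matrix is a set of applications of constraints from $\CC$.
The question is whether it is true (for odd $i$) or false (for even $i$). The
problem $\QSAT_{i,c}(\CC)$ also allows applications with constants.
\end{definition}

\section{Dichotomy from One Equation}
\label{s:result}

We start with the identity. Throughout, $p(100)$ abbreviates $p(1,0,0)$, and so
on.

\begin{lemma}
\label{l:identity}
If $\CC$ is not Schaefer and $p:\{0,1\}^3\to\{0,1\}$ preserves $\CC$, then
\begin{equation}
\label{e:identity}
p(100)+p(010)+p(001)=2\,p(000)+p(111).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:closure}, none of $\wedge$, $\vee$, $\maj$, and
$x\oplus y\oplus z$ preserves $\CC$. Up to the order of its arguments, a binary
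function $q$ that depends on both arguments is listed below, along with a
composition that gives one of these forbidden functions.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
q(x,y) & \mbox{composition} & \mbox{result}\\ \hline
x\wedge y,\ \ x\vee y & q(x,y) & x\wedge y,\ \ x\vee y\\
\neg(x\wedge y),\ \ \neg(x\vee y) & q(q(x,y),q(x,y)) & x\wedge y,\ \ x\vee y\\
x\wedge\neg y,\ \ x\vee\neg y & q(x,q(x,y)) & x\wedge y,\ \ x\vee y\\
x\oplus y,\ \ \neg(x\oplus y) & q(x,q(y,z)) & x\oplus y\oplus z
\end{array}
\]
So a binary $q$ that preserves $\CC$ depends on at most one argument, and thus
$\{q(10),q(01)\}=\{q(00),q(11)\}$. Applying this to $p(x,y,y)$, $p(y,x,y)$, and
$p(y,y,x)$ gives
\[\{p(s),p(\overline{s})\}=\{p(000),p(111)\}\qquad\mbox{for all }s\in\{0,1\}^3.\]

If $p(000)=p(111)$, then $p$ is constant and (\ref{e:identity}) holds.
Otherwise $p(\overline{s})=\overline{p(s)}$ for all $s$. We may assume that
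$p(000)=0$ and $p(111)=1$. For if not, $p(p,p,p)=1-p$ preserves $\CC$, and
passing to $1-p$ replaces each side of (\ref{e:identity}) by 3 minus that side.

We must now show that the left side of (\ref{e:identity}) is 1. If it is 0,
then $p=\maj$, and if it is 3, then $p=x\oplus y\oplus z$. Both are forbidden.
If it is 2, permute the arguments so that $p(100)=p(001)=1$ and $p(010)=0$. The
function $r(x,y,z)=p(x,p(x,y,z),z)$ preserves $\CC$, has $r(000)=0$ and
$r(111)=1$, and satisfies
\[r(100)=p(110)=0,\qquad r(010)=p(000)=0,\qquad r(001)=p(011)=0.\]
This is the case of left side 0, which we have already excluded.
\qed
\end{proof}

Next we turn the identity into a gadget. Let $\CC$ be finite and not Schaefer.
Take eight variables $p_s$, one for each $s\in\{0,1\}^3$. Let $G$ consist of
the applications
\[C(p_{a_1b_1c_1},\ldots,p_{a_kb_kc_k}),\]
where $C$ ranges over $\CC$, $k$ is the arity of $C$, and $a,b,c$ range over the
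satisfying assignments of $C$. By definition, an assignment satisfies $G$
exactly when the function $s\mapsto p_s$ preserves $\CC$. Rename
$p_{100},p_{010},p_{001},p_{000},p_{111}$ as $x,y,z,f,t$, and let $W$ be the
other three variables. The fixed set $G(x,y,z,f,t,W)$ has two properties.
\begin{description}
\item[(G1)] If $x+y+z=1$, $f=0$, and $t=1$, then some assignment to $W$
satisfies $G$. This is because the three projections preserve $\CC$.
\item[(G2)] Every assignment that satisfies $G$ has $x+y+z=2f+t$. This is
Lemma~\ref{l:identity}.
\end{description}

\begin{lemma}
\label{l:implement}
Let $\CC$ be finite and not Schaefer. Given a 0-valid and complementive formula
$\psi(X)$, we can compute in polynomial time a set $S(X,Z)$ of applications of
constraints from $\CC$, without constants, such that
$\psi(X)\equiv\exists Z\,S(X,Z)$.
\end{lemma}

\begin{proof}
We may take $X$ to be the set of variables that occur in $\psi$. Convert $\psi$
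into a circuit of binary NOR gates that reads every variable in $X$, and give
each gate a variable of its own. For a gate $g$ with inputs $g_1$ and $g_2$,
write the following equations in fresh Boolean variables $a,b,c$:
\[g_1+g+a=1,\qquad g_2+g+b=1,\qquad a+b+c=1.\]
For $g=1$ they are solvable exactly when $g_1=g_2=0$. For $g=0$ they are
solvable exactly when $g_1\vee g_2$ holds. So they express
$g=\neg(g_1\vee g_2)$. For the output gate $o$, add $o+d+d=1$ with $d$ fresh,
which expresses $o=1$. The resulting system $E(X,Y)$ mentions every variable in
$X$, and $\psi(X)\equiv\exists Y\,E(X,Y)$.

To obtain $S$, replace each equation $x+y+z=1$ of $E$ by $G(x,y,z,f,t,W)$. All
copies share the two new variables $f$ and $t$, and each copy has its own $W$.
Let $Z$ consist of all the variables outside $X$.

If $\psi(X)$ holds, solve $E$, set $f=0$ and $t=1$, and use (G1) to satisfy $S$.
Conversely, consider an assignment that satisfies $S$. By (G2), the left sides
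of all equations in $E$ have the same value $2f+t$.
\begin{itemize}
\item If this value is 1, the assignment solves $E$, so $\psi(X)$ holds.
\item If it is 2, the complemented assignment solves $E$. So
$\psi(\overline{X})$ holds, and hence so does $\psi(X)$.
\item If it is 0 or 3, then $X$ is all zeros or all ones. Since $\psi$ is
0-valid and complementive, $\psi(X)$ holds. \qed
\end{itemize}
\end{proof}

We can now prove the dichotomy, with and without constants at the same time.

\begin{theorem}[Hemaspaandra~\cite{hem}]
\label{t:main}
Fix $i\geq 2$ and a finite set $\CC$ of constraints. The problems
$\QSAT_i(\CC)$ and $\QSAT_{i,c}(\CC)$ are both in {\rm P} if $\CC$ is Horn,
anti-Horn, affine, or bijunctive, and are both $\Sigma_i^p$-complete otherwise.
\end{theorem}

\begin{proof}
Both problems are in $\Sigma_i^p$ by Theorem~\ref{t:ph}. It suffices to prove
hardness without constants and tractability with constants.

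\begin{description}
\item[$\CC$ is not Schaefer.]
We reduce from the problem in Theorem~\ref{t:ph}. Since $i\geq 2$, an
$i$-sentence has the form
\[\Phi\;=\;Q_1X_1\cdots\forall X_{i-1}\,\exists X_i\;\varphi(X),\]
where $X$ is the set of all its variables. Take new variables $v$ and $w$, and
let
\[\psi\;=\;(v\leftrightarrow w)\vee\varphi(X\oplus w),\]
where $\varphi(X\oplus w)$ has $x\oplus w$ in place of each $x\in X$. Then
$\Phi$ has the same truth value as
\[Q_1w\;Q_1X_1\cdots\forall X_{i-1}\,\forall v\;\exists X_i\;\psi.\]
To see this, fix either value of $w$. The choice $v=w$ makes $\psi$ true, so
only $v=\overline{w}$ matters, and it leaves the matrix $\varphi(X\oplus w)$.
What remains is $\Phi$, because replacing each quantified variable by its
negation does not affect the truth of a sentence.

The formula $\psi$ is 0-valid and complementive. So Lemma~\ref{l:implement}
gives, in polynomial time, a set $S$ such that $\Phi$ has the same truth value
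as
\[Q_1w\;Q_1X_1\cdots\forall X_{i-1}\,\forall v\;\exists X_i\,\exists Z\;S.\]
This sentence still has $i$ blocks, so it is an instance of $\QSAT_i(\CC)$.

\item[$\CC$ is Schaefer.]
We eliminate universal blocks from the inside out. Suppose the sentence ends in
$\forall X\,\exists Y\,S(U,X,Y)$, where $U$ holds the outer variables and
$|X|=n\geq 1$. Let $T$ be the set of the at most $2n+2$ assignments to $X$ that
have at most one 0 or at most one 1.

Fix values for $U$. One of the four functions in Lemma~\ref{l:closure}
preserves $\CC$. Since it maps $(c,\ldots,c)$ to $c$, it leaves the constants
and the values of $U$ unchanged, and so it preserves the constraint
$D(X)=\exists Y\,S(U,X,Y)$. By the same lemma, $D$ is a conjunction of Horn
clauses, anti-Horn clauses, and linear equations. (Every clause with at most
two literals is Horn or anti-Horn.)

Any such clause or equation that holds on $T$ holds everywhere. Indeed, a Horn
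clause that is not a tautology is falsified by an assignment with at most one
0, and dually for anti-Horn clauses. A linear equation that holds at the zero
vector and at the unit vectors is trivial. Therefore, with a fresh copy $Y_a$
of $Y$ for each $a\in T$,
\[\forall X\,\exists Y\,S(U,X,Y)\;\equiv\;
\exists (Y_a)_{a\in T}\ \bigcup_{a\in T}S(U,a,Y_a).\]

Each such step increases the size polynomially. After at most $i/2$ steps, only
existential quantifiers remain. The result is a satisfiability problem for Horn
clauses, anti-Horn clauses, 2CNF, or linear equations, and each of these is
in~P~\cite{sch}. \qed
\end{description}
\end{proof}

\end{document}
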